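# Generic Quasi-Random Sequences for Signal Recovery under Noise of Bounded Power

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A band-limited signal is to be recovered from $2n+1$ noisy samples taken in $[-T,T]$ at quasi-random points generated by $\mathrm{frac}(j\vartheta)$. Pawlak and Rafajłowicz obtained consistency for uncorrelated zero-mean noise when $T$ grows no faster than $\sqrt n/\log n$. Here the noise sequence is only required to have bounded average power and not to depend on $\vartheta$. It may be biased, nonstationary or deterministic. For each such noise and almost every $\vartheta$, a median of three linear estimates is shown to be consistent whenever $T\to\infty$ and $T=o(\sqrt n)$. For signals decaying like $|t|^{-r-1}$, a suitable $T$ gives the rate $n^{-(2r+1)/(2r+3)}$, which is minimax already for white Gaussian noise. The exceptional set of $\vartheta$ depends on the noise and cannot be dispensed with. Under noise of this generality the original linear estimate can lose a logarithmic factor, even when the noise has no offset.

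## 1. Introduction

Guarantees for the recovery of a signal from noisy samples usually rest on a model for the correlations of the noise, and such a model is hard to verify. This paper shows that quasi-random sampling allows one to do without it.

Let $BL(\Omega)$ be the class of real functions in $L^2(\mathbb R)$ with spectrum in $[-\Omega,\Omega]$. A signal $f\in BL(\Omega)$ is observed through

$$y_j=f(\tau_j)+z_j,\qquad |j|\le n,$$

and an estimate $f_n$ is judged by

$$MISE(f_n)=\mathbf E\|f_n-f\|^2=\mathbf E\int_{-\infty}^{\infty}(f_n(t)-f(t))^2dt .$$

Consistent recovery from uniformly spaced noisy samples was studied in [12], [14], and for dependent noise in [15]. Pawlak and Rafajłowicz [13] proposed the quasi-random points

$$\tau_j=T\,\mathrm{sgn}(j)\,\mathrm{frac}(|j|\vartheta),\qquad |j|\le n, \tag{1}$$

where $\vartheta\in(0,1)$ is irrational. For uncorrelated noise with zero mean and constant variance, their main theorem gives consistency of a linear estimate when $T\to\infty$ and $T=O(\sqrt n/\log n)$. They also state the rate $n^{-(2r+1)/(2r+3)}$ for signals with $f(t)=O(|t|^{-r-1})$.

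In nonparametric regression, long memory of the noise slows convergence on an ordered grid [7]. Efromovich [5] and Yang [17] showed that independent random sampling points remove this loss, apart from the estimation of the mean level. See [3] for recent work on dependent errors. In those results the risk is averaged over a sample of independent points. The sequence (1) has a single parameter, and we seek bounds that hold for one fixed value of it and all large $n$.

We keep the points (1) and assume only the following.

**(N)** *The real random sequence $\{z_j,\ j\in\mathbb Z\}$ does not depend on $\vartheta$, $T$ or $n$, and*

$$\sum_{|j|\le n}\mathbf Ez_j^2\le\sigma^2(2n+1)\qquad\text{for all } n\ge0 .$$

This covers every stationary noise of finite variance and every bounded deterministic disturbance, such as an offset, a bounded drift or periodic interference. For each such noise and almost every $\vartheta$, we obtain consistency under the weaker condition $T=o(\sqrt n)$, and the rate of [13] with no loss. For uncorrelated zero-mean noise the golden ratio recommended in [13] is admissible. Our estimate is nonlinear. We also determine the exact growth condition on $T$ under which the linear estimate of [13] withstands such noise in the absence of an offset.

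Several ingredients come from elsewhere. Divisor estimates and Carleson's theorem are classical tools for sums of dilated functions; see [1] and its references. The removal of sparse gross errors by means of redundancy goes back to Logan; see [4]. Medians are combined with random dilations in sparse Fourier algorithms [8], and with random lattice rules in [6]. There the median is taken over independent repetitions, whereas here all three estimates use the same samples. The key fact, proved in Lemma 1, is that for most $\vartheta$ the frequencies at which the noise resonates with (1) are isolated.

## 2. Linear and Median Reconstruction with Quasi-Random Points

Fix a reconstruction rate $0<h\le\pi/\Omega$ and let $s_k(t)=\mathrm{sinc}(\pi h^{-1}(t-kh))$, where $\mathrm{sinc}\,t=\sin t/t$. These functions are orthogonal, $\|s_k\|^2=h$, and $f=\sum_kc_ks_k$ with $c_k=f(kh)$. The estimate of [13] is

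$$\tilde f_n=\sum_{|k|\le N}\tilde c_ks_k,\qquad \tilde c_k=\frac{2T}{(2n+1)h}\sum_{|j|\le n}y_js_k(\tau_j). \tag{2}$$

Write $e(x)=e^{2\pi ix}$, and let $D_n$ be the star discrepancy of the points $\mathrm{frac}(j\vartheta)$, $1\le j\le n$. The rescaled spectrum $\Phi(u)=\int f(t)e(-ut/T)\,dt$ vanishes outside $[-U,U]$, where $U=T/(2h)$. Its empirical counterpart at an integer $m$ is

$$Y_m=\frac{2T}{2n+1}\sum_{|j|\le n}y_je(-m\tau_j/T).$$

Since $\tau_j/T\equiv j\vartheta\pmod 1$, the noise contributes to $Y_m$ the amount

$$\frac{2T}{2n+1}Z_n(m\vartheta),\qquad Z_n(x)=\sum_{|j|\le n}z_je(-jx). \tag{3}$$

Condition (N) controls the mean square of $Z_n$ over $[0,1]$, but a few of the values $Z_n(m\vartheta)$ may be very large. We therefore interpolate the spectrum three times, from disjoint sets of frequencies.

Fix a real, even $C^\infty$ function $w$ that equals $1$ on $[-1/8,1/8]$ and vanishes outside $[-1/6,1/6]$. Put $W(u)=\int w(x)e(-ux)\,dx$. For each $a\in\{0,1,2\}$, the functions $\sqrt3\,e(-mx)$ with $m\equiv a\pmod 3$ form an orthonormal basis of $L^2[-1/6,1/6]$. Expanding in this basis gives the uniformly convergent series

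$$w(x)e(-ux)=3\sum_{m\equiv a\ (3)}W(u-m)e(-mx),\qquad |x|\le 1/6. \tag{4}$$

Define

$$\Phi_a(u)=3\sum_{m\equiv a\ (3)}Y_mW(u-m),\qquad a=0,1,2.$$

These functions can be computed as finite sums. If $\tau_j/T=x_j+k_j/3$ with $k_j\in\mathbb Z$ and $|x_j|\le1/6$, then (4) shows that

$$\Phi_a(u)=\frac{2T}{2n+1}\sum_{|j|\le n}y_j\,w(x_j)\,e(-ux_j-ak_j/3).$$

Let $\hat\Phi(u)$ be the median of $\Phi_0(u),\Phi_1(u),\Phi_2(u)$, taken separately for the real and imaginary parts. The proposed estimate is

$$\hat f_n=\sum_{|k|\le N}\hat c_ks_k,\qquad \hat c_k=\frac1T\int_{-U}^{U}\hat\Phi(u)e(ukh/T)\,du. \tag{5}$$

It is real, because $\Phi_a(-u)=\overline{\Phi_{-a}(u)}$ with indices modulo 3. It uses no information about the noise, not even $\sigma$. The choice $N=\infty$ is allowed.

## 3. Consistency and Rate of the MISE

By Parseval's formula,

$$MISE(\hat f_n)\le\frac1T\,\mathbf E\int_{-U}^U|\hat\Phi-\Phi|^2du+h\sum_{|k|>N}c_k^2. \tag{6}$$

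The main result bounds the first term simultaneously for all signals and horizons.

**Theorem 1.** *Let the noise satisfy (N), and let $0<\varepsilon\le1/4$. There is a set $\mathcal E\subset(0,1)$ of Hausdorff dimension less than one, depending only on the law of the noise, $\sigma$ and $\varepsilon$, with the following property. For each $\vartheta\notin\mathcal E$ there is $n_0$ such that, for all $n\ge n_0$, all $f\in BL(\Omega)$, all $1\le T\le\sqrt n$ and all $N$,*

$$MISE(\hat f_n)\le C\big(\sigma^2+n^{-1/10}\|f\|^2\big)\frac{T(T+n^\varepsilon)}{n}+C\int_{|t|>T/8}f^2dt+h\sum_{|k|>N}c_k^2. \tag{7}$$

*The constant $C$ depends only on $h$ and $w$. In particular, for $\vartheta\notin\mathcal E$, the conditions*

$$N(n)\to\infty,\qquad T(n)\to\infty,\qquad T(n)^2/n\to0$$

*imply $MISE(\hat f_n)\to0$ for every $f\in BL(\Omega)$.*

*If the noise is also uncorrelated with zero mean, these conclusions hold for every $\vartheta$ such that $D_n\le n^{-4/5}$ for all large $n$, including $\vartheta=(\sqrt5-1)/2$.*

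The set $\mathcal E$ has Lebesgue measure zero, so one may draw $\vartheta$ uniformly once and use it for all sample sizes. Moreover, the numbers with bounded partial quotients have Hausdorff dimension one [10]. Hence for each noise some admissible $\vartheta$ has discrepancy $O(\log n/n)$.

For a rate we use the decay assumption of [13], written in a uniform way. Here $r\ge0$ and $B>0$.

**(F)** *The signal belongs to $\mathcal F(r,B)=\{f\in BL(\Omega):\ |f(t)|\le B(1+|t|)^{-r-1}\text{ for all }t\}$.*

**Theorem 2.** *Let $T(n)\asymp n^{1/(2r+3)}$ and $N(n)\ge bn^{1/(2r+3)}$ for some $b>0$. For each noise satisfying (N), and all $\vartheta$ outside a set of Hausdorff dimension less than one,*

$$\sup_{f\in\mathcal F(r,B)}MISE(\hat f_n)=O\big(n^{-\frac{2r+1}{2r+3}}\big).$$

Since (N) admits deterministic sequences, the expectation can be removed as well.

**Corollary.** *In (N), replace the moment bound by the assumption that $\sup_n(2n+1)^{-1}\sum_{|j|\le n}z_j^2<\infty$ almost surely. Then for almost every $\vartheta$, with probability one, the consistency statement of Theorem 1 and the rate of Theorem 2 hold with $\|\hat f_n-f\|^2$ in place of the MISE.*

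Neither the exponent nor the presence of an exceptional set can be improved. Part (a) below is a standard application of Assouad's method [16].

**Theorem 3.** *(a) Let the $z_j$ be independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. There is $c>0$ such that, for any $2n+1$ fixed sampling points and any estimate $f_n$,*

$$\sup_{f\in\mathcal F(r,B)}MISE(f_n)\ge c\,n^{-\frac{2r+1}{2r+3}}.$$

*(b) For every irrational $\vartheta$ and every sequence $T(n)\to\infty$, there is a zero-mean Gaussian noise with bounded variances under which no estimate based on (1) is MISE consistent for all $f\in BL(\Omega)$.*

It remains to compare (5) with the linear estimate (2). A constant offset already ruins (2), so we exclude offsets. Call a noise *balanced* if it satisfies (N) for some $\sigma$ and

$$\mathbf E\Big(\sum_{j=1}^nz_j\Big)^2+\mathbf E\Big(\sum_{j=1}^nz_{-j}\Big)^2=O(n).$$

**Theorem 4.** *Let $T(n)\to\infty$ be nondecreasing, with $1\le T(n)\le\sqrt n$. Suppose that $bT(n)\le hN(n)<T(n)$ for some $b>0$ and all large $n$.*

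*(a) If*

$$\sum_{n\ge1}\frac{T(n)^2}{n^2}<\infty, \tag{8}$$

*then for each balanced noise and almost every $\vartheta$, $MISE(\tilde f_n)\to0$ for all $f\in BL(\Omega)$.*

*(b) If (8) fails, there is a balanced noise such that, for almost every $\vartheta$ and all $f\in BL(\Omega)$, $\limsup_n MISE(\tilde f_n)>0$.*

*(c) In either case there is a balanced noise such that, for almost every $\vartheta$ and all $f\in BL(\Omega)$,*

$$\limsup_{n\to\infty}\frac{n\,MISE(\tilde f_n)}{T(n)^2\log n}>0 .$$

For $T\asymp\sqrt n/(\log n)^\alpha$, condition (8) holds exactly when $\alpha>1/2$, whereas Theorem 1 covers every $\alpha>0$. For $T\asymp n^{1/(2r+3)}$, part (c) shows that (2) can miss the rate of Theorem 2 by a factor $\log n$.

## 4. Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line.

### 4.1. Three tools

**Maximal inequality.** The Carleson–Hunt theorem [2], [9] gives an absolute constant $C_0\ge1$ such that

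$$\int_0^1\sup_{n\ge0}\Big|\sum_{|j|\le n}a_je(jx)\Big|^2dx\le C_0\sum_j|a_j|^2. \tag{9}$$

**Discrepancy.** Let $\mathcal D$ be the set of $\vartheta\in(0,1)$ with $\inf_{m\ge1}m^{6/5}\,\mathrm{dist}(m\vartheta,\mathbb Z)>0$. It contains $(\sqrt5-1)/2$. A number outside $\mathcal D$ lies within $m^{-11/5}$ of a fraction with denominator $m$ for infinitely many $m$. Hence the complement of $\mathcal D$ has Hausdorff dimension at most $10/11$.

For $\vartheta\in\mathcal D$ one has $D_n=O(n^{-5/6+\eta})$ for every $\eta>0$ [11, Ch. 2, Thm. 3.2]. Thus $D_n\le n^{-4/5}$ for large $n$.

Koksma's inequality [11] bounds the error of an equal-weight quadrature on $[0,1]$ by the discrepancy times the variation of the integrand. The points (1), rescaled to $[0,1]$, have discrepancy $O(D_n)$. Therefore

$$\Big|\frac{2T}{2n+1}\sum_{|j|\le n}F(\tau_j)-\int_{-T}^TF\,dt\Big|\le CTD_n\int_{-T}^T|F'|\,dt \tag{10}$$

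for continuously differentiable $F$. We shall combine this with the standard bounds $\|f'\|\le(\pi/h)\|f\|$ and $\sup f^2\le\|f\|^2/h$, valid for $f\in BL(\pi/h)$.

**Dilated sums.** Let $d(l)$ be the number of positive divisors of an integer $l\neq0$. Recall that $d(ml)\le d(m)d(l)$, and that $d(l)\le C_\eta|l|^\eta$ for every $\eta>0$. If $G\in L^2[0,1]$ is extended periodically and has Fourier coefficients $G_l$, then

$$\int_0^1\Big|\sum_{m=1}^Ma_m\big(G(m\vartheta)-G_0\big)\Big|^2d\vartheta\le\sum_{m=1}^Md(m)|a_m|^2\sum_{l\ne0}d(l)|G_l|^2. \tag{11}$$

Indeed, the Fourier coefficient of the sum at $v\ne0$ is $\sum_{ml=v}a_mG_l$, which has at most $d(v)$ terms. Now apply the Cauchy–Schwarz inequality and Parseval's formula.

### 4.2. Resonant frequencies are isolated

**Lemma 1.** *Let $A\ge1$ and $M\ge2$ be integers. Let $g\ge0$ be even and 1-periodic, with $\int_0^1g\le1$ and Lipschitz constant at most $M^A$. Put*

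$$S=\{0\}\cup\{m:\ 1\le|m|\le M,\ g(m\vartheta)\ge M^{3/4}\}.$$

*Call $\vartheta$ regular for $(g,M)$ if distinct elements of $S$ are more than $M^{1/4}$ apart and*

$$\sum_{|m|\le M,\ m\notin S}g(m\vartheta)\le6M. \tag{12}$$

*Then the irregular $\vartheta\in[0,1]$ can be covered by at most $C_AM^{A+2-1/5}$ intervals of length $M^{-A-2}$.*

*Proof.* Set $\Lambda=M^{3/4}$, $L=M^{1/4}$ and $G=\min(g/\Lambda,1)$. Then

$$G_0\le1/\Lambda,\qquad\sum_l|G_l|^2\le1/\Lambda,\qquad\sum_ll^2|G_l|^2\le M^{2A}.$$

Use the divisor bound for $|l|\le M^{2A+1}$, and $d(l)\le l^2M^{-2A-1}$ for larger $|l|$. This gives

$$H:=\sum_{l\ne0}d(l)|G_l|^2\le C_AM^{1/40}/\Lambda .$$

First consider $X(\vartheta)=\sum_{m=1}^MG(m\vartheta)$. Its mean is at most $M/\Lambda=L$. By (11), its variance is at most $H\sum_{m\le M}d(m)\le C_AM^{1/20}L$. Chebyshev's inequality yields

$$\mathrm{meas}\{X\ge2L\}\le C_AM^{-1/5}. \tag{13}$$

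Next consider

$$P(\vartheta)=\sum_{1\le m\le L}G(m\vartheta)+\sum_{\substack{1\le m<m'\le M\\ m'-m\le L}}G(m\vartheta)G(m'\vartheta).$$

For a pair in the second sum put $q=\gcd(m,m')$, so that $q\le L$. Parseval's formula gives

$$\int_0^1G(m\vartheta)G(m'\vartheta)\,d\vartheta=\sum_lG_{lm'/q}\overline{G_{lm/q}}\le G_0^2+\frac12\sum_{l\ne0}\big(|G_{lm/q}|^2+|G_{lm'/q}|^2\big).$$

A given integer $v\ne0$ equals $lm/q$ for at most $L^2d(v)$ triples $(m,m',l)$. Indeed, the triple is determined by the divisor $m/q$ of $v$, by $q\le L$, and by $m'-m\le L$. The same count holds for $lm'/q$. Consequently,

$$\int_0^1P\,d\vartheta\le\frac L\Lambda+\frac{ML}{\Lambda^2}+L^2H\le C_AM^{-1/5}. \tag{14}$$

Let $\vartheta$ be irregular. If (12) fails, then $2\Lambda X(\vartheta)>6M$, that is, $X(\vartheta)>3L$. If two elements of $S$ are at most $L$ apart, then by evenness one of the terms of $P(\vartheta)$ equals 1. The first sum in $P$ accounts for pairs that contain zero or have opposite signs.

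Partition $[0,1]$ into intervals of length $M^{-A-2}$. On each of them, every $G(m\vartheta)$ with $1\le m\le M$ varies by at most $1/M$. An interval containing an irregular point therefore lies in $\{X\ge2L\}\cup\{P\ge1/4\}$. By (13), (14) and Markov's inequality, this set has measure at most $C_AM^{-1/5}$. ∎

### 4.3. The median ignores isolated frequencies

Put

$$\Psi(u)=\int_{-T/8}^{T/8}f(t)e(-ut/T)\,dt,\qquad\Delta_m=Y_m-\Psi(m).$$

**Lemma 2.** *Let $M\ge\max(2U,1)$, and let $S$ be a set of integers whose distinct elements are more than $M^{1/4}$ apart. For every $K>0$,*

$$\int_{-U}^U|\hat\Phi-\Psi|^2du\le C\sum_{|m|\le M,\ m\notin S}|\Delta_m|^2+C_KUM^{-K}\sup_m|\Delta_m|^2,$$

*where $C$ depends only on $w$, and $C_K$ only on $w$ and $K$.*

*Proof.* Take $x=t/T$ in (4), multiply by $f(t)$, and integrate over $|t|\le T/8$. It follows that

$$\Phi_a(u)-\Psi(u)=3\sum_{m\equiv a\ (3)}\Delta_mW(u-m).$$

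Fix $|u|\le U$. The interval of length $M^{1/4}$ centered at $u$ lies in $[-M,M]$ and contains at most one element of $S$. At least two residue classes $a$ avoid that element. Since $W$ decays faster than any power, for these two classes

$$|\Phi_a(u)-\Psi(u)|\le Q(u):=3\sum_{|m|\le M,\ m\notin S}|\Delta_m||W(u-m)|+C_KM^{-K/2}\sup_m|\Delta_m|.$$

If two of three real numbers lie in an interval, so does their median. Hence $|\hat\Phi(u)-\Psi(u)|^2\le2Q(u)^2$.

Because $\sup_u\sum_m|W(u-m)|<\infty$, the Cauchy–Schwarz inequality bounds the square of the sum in $Q(u)$ by $C\sum|\Delta_m|^2|W(u-m)|$, over the same $m$. Integration in $u$ completes the proof. ∎

### 4.4. Proofs of Theorems 1 and 2 and the Corollary

**The exceptional set.** For $p\ge1$ define the nonrandom function

$$g_p(x)=\frac{\mathbf E\max_{n\le2^p}|Z_n(x)|^2}{C_0\,\sigma^2(2^{p+1}+1)},$$

with $g_p=0$ if $\sigma=0$. It is even, and $\int_0^1g_p\le1$ by (9) and (N). For $n\le2^p$, the derivative of $|Z_n|^2$ is bounded by $C4^p\sum_{|j|\le2^p}z_j^2$. Thus $g_p$ has Lipschitz constant at most $C4^p$.

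Consider the pairs $(g_p,2^i)$ with $1\le p\le1+i/\varepsilon$. For large $i$ they satisfy the assumptions of Lemma 1 with $A=\lceil3/\varepsilon\rceil$. Let $\mathcal E$ consist of the numbers outside $\mathcal D$ and the numbers that are irregular for infinitely many of these pairs. The series

$$\sum_i(1+i/\varepsilon)\,2^{i(A+2-1/5)}\,2^{-i(A+2)s}$$

converges for $s>1-1/(5A+10)$. Lemma 1 therefore gives

$$\dim\mathcal E\le\max\Big\{\frac{10}{11},\ 1-\frac1{5A+10}\Big\}<1.$$

**The error bound.** Fix $\vartheta\notin\mathcal E$. Given $n$ and $T$, choose $p$ with $2^{p-1}<n\le2^p$, and let $M=2^i$ be the least power of two with $M\ge T/h+n^\varepsilon$. Then $p\le1+i/\varepsilon$. For all $n$ beyond a threshold independent of $T$, $N$ and $f$, the number $\vartheta$ is regular for $(g_p,M)$ and $D_n\le n^{-4/5}$. Let $S$ be the corresponding nonrandom set from Lemma 1.

Since $1\le T\le\sqrt n$ and $\varepsilon\le1/4$, we have

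$$M\le C(T+n^\varepsilon),\qquad M^2\le CT\sqrt n .$$

Write $R=\int_{|t|>T/8}f^2dt$. By (3),

$$\Delta_m=\frac{2T}{2n+1}Z_n(m\vartheta)+q_m+r_m,$$

where $q_m$ is the quadrature error in (10) for $F(t)=f(t)e(-mt/T)$, and

$$r_m=\int_{T/8<|t|\le T}f(t)e(-mt/T)\,dt .$$

For the noise term, (12) gives

$$\frac1T\sum_{|m|\le M,\ m\notin S}\mathbf E\Big|\frac{2T}{2n+1}Z_n(m\vartheta)\Big|^2\le C\sigma^2\frac{TM}n. \tag{15}$$

For $|m|\le M$ we have $\int_{-T}^T|F'|\le C(M/T)\sqrt T\,\|f\|$. Hence (10) gives

$$\frac1T\sum_{|m|\le M}|q_m|^2\le CM^3D_n^2\|f\|^2\le Cn^{-1/10}\|f\|^2\,\frac{TM}n. \tag{16}$$

Parseval's formula on $[-T,0]$ and on $[0,T]$ gives

$$\frac1T\sum_m|r_m|^2\le2R. \tag{17}$$

Finally, the definitions of $Y_m$ and $\Psi$ show directly that $\mathbf E\sup_m|\Delta_m|^2\le CT^2(\sigma^2+\|f\|^2)$.

Apply Lemma 2 with $K=4/\varepsilon$, take expectations, and divide by $T$. Since $U/T=1/(2h)$ and $M^{-K}T^2\le n^{-3}$, its last term contributes at most $n^{-2}(\sigma^2+\|f\|^2)$ for large $n$. Together with (15)–(17), this yields

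$$\frac1T\,\mathbf E\int_{-U}^U|\hat\Phi-\Psi|^2du\le C\big(\sigma^2+n^{-1/10}\|f\|^2\big)\frac{TM}n+CR .$$

Plancherel's theorem gives $T^{-1}\int|\Psi-\Phi|^2du=R$. Substitution in (6) proves (7), and consistency follows.

For uncorrelated zero-mean noise, $\mathbf E|Z_n(x)|^2\le\sigma^2(2n+1)$ at every $x$. Then (15) holds with $S$ empty, and the argument uses no property of $\vartheta$ other than $D_n\le n^{-4/5}$. This proves Theorem 1. ∎

**The rate.** Take $\varepsilon=\min\{1/4,1/(2r+3)\}$. On $\mathcal F(r,B)$ the norm $\|f\|$ is bounded, and (7) becomes

$$MISE(\hat f_n)\le C\Big(\frac{T^2}n+T^{-2r-1}+N^{-2r-1}\Big).$$

This proves Theorem 2. ∎

**Almost sure convergence.** Almost every realization of the noise is a deterministic sequence satisfying (N). Take $\sigma$ to be the least admissible positive integer. The set $\mathcal E$ built from that realization has measure zero. By its construction, the set of pairs (realization, $\vartheta$) with $\vartheta\in\mathcal E$ is measurable. Fubini's theorem proves the Corollary. ∎

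### 4.5. Proof of Theorem 3

(a) Let $\varphi\in BL(\Omega)$ be a Schwartz function whose translates $\varphi_k=\varphi(\cdot-k\delta)$ are orthonormal for some $\delta>0$. A dilated Meyer scaling function will do. Put $K=\lceil n^{1/(2r+3)}\rceil$ and $\alpha=c_1K^{-r-1}$, and consider

$$f_\eta=\alpha\sum_{k=1}^K\eta_k\varphi_k,\qquad\eta_k=\pm1.$$

For small $c_1$ all these signals belong to $\mathcal F(r,B)$, because

$$(1+|t|)^{r+1}|f_\eta(t)|\le\alpha(1+K\delta)^{r+1}\sum_k(1+|t-k\delta|)^{r+1}|\varphi_k(t)|\le Cc_1.$$

Let $I_k=\sum_j\varphi_k(\tau_j)^2$. Since $\sum_kI_k\le Cn$, at least $K/2$ indices satisfy $\alpha^2I_k\le C$.

Give the signs the uniform distribution. Even when the other signs are known, any decision about $\eta_k$ errs with probability at least $\Pr\{\mathcal N(0,1)>\alpha\sqrt{I_k}/\sigma\}$. For the indices above, this probability is bounded away from zero. By Bessel's inequality, each wrong sign of the inner product $(f_n,\varphi_k)$ contributes at least $\alpha^2$ to $\|f_n-f_\eta\|^2$. The average MISE is therefore at least $cK\alpha^2\ge cn^{-(2r+1)/(2r+3)}$.

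(b) Take $f\in BL(\Omega)$ with $f\neq0$ and $f(0)=0$, and write $\tau_j^{(n)}$ for the points (1). For fixed $j\ne0$ we have $|\tau_j^{(n)}|\to\infty$, so $f(\tau_j^{(n)})\to0$. Hence we can choose $0=n_0<n_1<\cdots$ with

$$\sum_{|j|\le n_{p-1}}f\big(\tau_j^{(n_p)}\big)^2\le1\qquad(p\ge1).$$

Let $\xi_j$ and $\eta_p$ be independent standard normal variables. Put $z_0=\xi_0$ and

$$z_j=\xi_j+\eta_pf\big(\tau_j^{(n_p)}\big),\qquad n_{p-1}<|j|\le n_p.$$

At $n=n_p$, changing the signal from $-f$ to $f$ has the same effect on the data as shifting $\eta_p$ by 2 and each $\xi_j$, $|j|\le n_{p-1}$, by $2f(\tau_j^{(n_p)})$. This shift has length at most $2\sqrt2$. Every test between $f$ and $-f$ therefore has average error probability at least $\Pr\{\mathcal N(0,1)>\sqrt2\}$.

Apply this to the test given by the sign of $(f_n,f)$. A wrong decision implies a squared error of at least $\|f\|^2$. So at every $n_p$ the values of the MISE at $f$ and $-f$ add up to at least $c\|f\|^2$. ∎

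### 4.6. Proof of Theorem 4

We may assume $\vartheta\in\mathcal D$. Put $T_p=T(2^p)$. By monotonicity, (8) is equivalent to $\sum_pT_p^2\,2^{-p}<\infty$.

**Part (a).** For $v$ in the span of $\{s_k:|k|\le N\}$,

$$(\tilde f_n,v)=\frac{2T}{2n+1}\sum_{|j|\le n}y_jv(\tau_j). \tag{18}$$

By linearity, the signal and the noise can be treated separately. Without noise, (10) gives for $\|v\|=1$

$$|(\tilde f_n-f,v)|\le CTD_n\|f\|+\Big(\int_{|t|>T}f^2dt\Big)^{1/2}\to0 .$$

Since $N\to\infty$, the signal part of $\tilde f_n$ converges to $f$.

Next insert the Fourier integral of $v$ in (18) and use the Cauchy–Schwarz inequality. The squared norm of the noise part is at most

$$\frac T{n^2}\int_{-U}^U\Big|\sum_{|j|\le n}z_je(-u\tau_j/T)\Big|^2du .$$

Split the sum into $j=0$, $j>0$ and $j<0$. The first part contributes $O(T^2/n^2)$ in mean. The other two are symmetric, so consider $j>0$.

For $2^{p-1}<n\le2^p$ let $M=\lceil T_p/h+2^{p/4}\rceil$, so that $U\le M/2$. Write

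$$e(-u\,\mathrm{frac}(x))=\sum_{|m|\le M}\gamma_m(u)e(-mx)+\rho_u(x),\qquad\gamma_m(u)=\int_0^1e((m-u)x)\,dx .$$

The $\gamma_m$ are orthonormal in $L^2(\mathbb R)$. Therefore

$$\int_{-U}^U\Big|\sum_{j=1}^nz_je(-u\tau_j/T)\Big|^2du\le2\Big(\sum_{j=1}^nz_j\Big)^2+2\,\Xi_p(\vartheta), \tag{19}$$

where

$$\Xi_p(\vartheta)=\sum_{0<|m|\le M}\max_{n\le2^p}\Big|\sum_{j=1}^nz_je(-jm\vartheta)\Big|^2+\int_{-M/2}^{M/2}\max_{n\le2^p}\Big|\sum_{j=1}^nz_j\rho_u(j\vartheta)\Big|^2du .$$

For $|u|\le M/2$ and $|m|>M$ we have $|\gamma_m(u)|\le1/|m|$. Also,

$$\sum_{|m|>M}d(m)m^{-2}\le CM^{-1/2}\le C2^{-p/8},\qquad \max_{j\le2^p}d(j)\le C2^{p/16}.$$

Thus (11) gives, for every set $I\subset\{1,\dots,2^p\}$,

$$\int_0^1\Big|\sum_{j\in I}z_j\rho_u(j\vartheta)\Big|^2d\vartheta\le C2^{-p/16}\sum_{j\in I}z_j^2 .$$

Each set $\{1,\dots,n\}$ is a disjoint union of at most $p+1$ dyadic blocks, and each $j$ lies in $p+1$ dyadic blocks. Taking the maximum over $n$ therefore costs a factor $(p+1)^2$, which is absorbed by $2^{-p/16}$. Using (9) for the first part of $\Xi_p$, we obtain

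$$\int_0^1\mathbf E\,\Xi_p\,d\vartheta\le C\sigma^2M2^p.$$

Hence the integral of $\sum_pT_p4^{-p}\,\mathbf E\,\Xi_p$ is at most $C\sum_p(T_p^22^{-p}+2^{-p/4})<\infty$. It follows that $T_p4^{-p}\,\mathbf E\,\Xi_p(\vartheta)\to0$ for almost every $\vartheta$. The other term of (19) contributes $O(T/n)$, because the noise is balanced. This proves (a).

**Parts (b) and (c).** Put $\psi_p=2^p/T_p^2$ for (b), and $\psi_p=p$ for (c). In both cases $\psi_p\ge1$ and $\sum_p1/\psi_p=\infty$. It suffices to construct a balanced noise such that, for almost every $\vartheta$,

$$MISE(\tilde f_n)\ge c\,\psi_pT^2/n\qquad\text{for infinitely many }n=2^p. \tag{20}$$

For $n=2^p$ put $K_p=\lceil n/(T\psi_p)\rceil$. For large $p$ we have $K_p\le2n/(T\psi_p)$. Given frequencies $\lambda_{pi}\in[1/4,3/4]$ and independent standard normal variables $\xi_{pi},\xi'_{pi}$, set $z_j=0$ for $j\le1$ and

$$z_j=K_p^{-1/2}\sum_{i=1}^{K_p}\big(\xi_{pi}\cos2\pi j\lambda_{pi}+\xi'_{pi}\sin2\pi j\lambda_{pi}\big),\qquad2^{p-1}<j\le2^p.$$

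Then $\mathbf Ez_j^2\le1$. The blocks are independent, and each partial sum within a block has variance at most 2. So the noise is balanced. For $n=2^p$ and each $i$,

$$\mathrm{var}(\tilde c_k)\ge\frac{|b_k(\lambda_{pi})|^2}{K_p},\qquad b_k(\lambda)=\frac{2T}{(2n+1)h}\sum_{n/2<j\le n}e(j\lambda)s_k(\tau_j).$$

Call $\lambda$ *resonant at level $p$* if $\lambda\equiv m\vartheta+\beta\pmod1$ for some integer $1\le m\le T/(4h)$ and some $|\beta|\le1/n$. The function $F(t)=e(mt/T)s_k(t)$ has variation $O(\sqrt T)$ on $[0,T]$. For resonant $\lambda$, Koksma's inequality and summation by parts give

$$b_k(\lambda)=\Big(\frac2{2n+1}\sum_{n/2<j\le n}e(j\beta)\Big)\frac1h\int_0^TF\,dt+O(T^{3/2}n^{-4/5}).$$

The remainder tends to zero, and the geometric sum has modulus at least $n/\pi$. The improper integral $h^{-1}\int_{\mathbb R}F\,dt$ equals $e(mkh/T)$. Since $2\pi m/T\le\pi/(2h)$, integration by parts shows that its part outside $[0,T]$ is $O(1/N)$ when $N/4\le k\le N/2$.

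Thus $|b_k(\lambda)|\ge1/4$ for these $k$ and large $p$. If some $\lambda_{pi}$ is resonant at level $p$, then

$$MISE(\tilde f_n)\ge h\sum_{|k|\le N}\mathrm{var}(\tilde c_k)\ge cN/K_p\ge c\,\psi_pT^2/n .$$

It remains to choose the frequencies. For $\vartheta\in\mathcal D$ and large $p$, the points $m\vartheta$ with $1\le m\le T/(4h)$ are at least $cT^{-6/5}>2/n$ apart modulo one. By equidistribution, at least $cT$ of them fall in $[1/3,2/3]$. The resonant part of $[1/4,3/4]$ therefore has measure at least $cT/n$.

Draw all $\lambda_{pi}$ independently and uniformly from $[1/4,3/4]$. Level $p$ then contains a resonant frequency with probability at least $1-\exp(-cK_pT/n)\ge c/\psi_p$. By the second Borel–Cantelli lemma, infinitely many levels do so almost surely. By Fubini's theorem, some fixed choice of frequencies has this property for almost every $\vartheta$. This proves (20). ∎

## 5. Concluding Remarks

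For a generic parameter $\vartheta$, the quasi-random points of Pawlak and Rafajłowicz allow recovery at the white-noise minimax rate under any fixed noise sequence of bounded average power. The noise may resonate with the sampling sequence, but the resonant frequencies are isolated, and a median of three interpolations removes them. The linear estimate retains these resonances, which is the source of condition (8).

The noise here is attached to the sample index $j$, as in [13]. A disturbance that is a function of the location $\tau_j$ is not covered, and a band-limited one cannot be distinguished from the signal. No attempt has been made to optimize the constant in (7). The best constant and the multivariate case are left open.
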